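\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\title{\LARGE \bf Contact Stability of Teleoperators with Closed Architecture, Unknown Inner Gains, and Command Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a teleoperator with closed architecture can be made stable in contact with every passive operator and environment. Each robot is rigid, frictionless, and gravity compensated, has an inner PID loop with diagonal positive gains, and receives its commands with a known constant latency $h>0$. We show that a contact-stable outer loop exists if and only if $k_Ih^2<\pi^2k_D$ in every joint. The condition is necessary for all deterministic causal outer loops, including those with torque sensors and complete knowledge of the system. It is sufficient for a single adaptive controller that knows only the latencies and uses no torque measurement, dynamic model, or bound on the gains. This controller tolerates arbitrary bounded time-varying communication delay and synchronizes the robots in free motion. It lets the operator reach any position with a square-integrable torque, and it reflects static torques up to a positive diagonal factor that depends on the past motion. The result cannot be obtained by making the teleoperator passive: we prove that no gain-independent outer loop without torque measurement is passive for all gains satisfying the condition.
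\end{abstract}

\section{Introduction}

A bilateral teleoperator touches objects that its designer cannot model. The accepted requirement is therefore stability in contact with every passive operator and environment, and the accepted way of meeting it is to make the teleoperator passive. This is the principle behind scattering and wave variables \cite{AS,NS}, damping injection \cite{LS,Nuno}, energy monitoring \cite{HR,Franken}, and recent energy-shaping designs \cite{Torres}. For linear time-invariant systems nothing is lost in this way, since passivity is also necessary \cite{CH}. A different line of work obtains synchronization under unknown time-varying delay together with infinite manipulability \cite{WangM}. All of these designs assign the joint torques.

Most industrial robots accept only a position or velocity command, which drives an inner proportional-integral-derivative (PID) loop with undisclosed gains. Rigorous outer-loop control of one such robot is developed in \cite{WangT}, and Wang, Li, and Jiang \cite{WLJ} extend it to teleoperation without torque measurement. They obtain synchronization in free motion, infinite manipulability, and static torque quasi-reflection. Their kinematic controllers assume that the inner tracking errors are square-integrable. Their adaptive controller uses the regressor of the robot, and its design constants must satisfy inequalities that involve the unknown gains. Contact is examined at an assumed equilibrium, so stability in contact remains open. They also ask manufacturers either to allow the integral action to be switched off or to disclose the ratios of the gains \cite[Remark~5]{WLJ}.

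The contact problem depends on a feature that is absent from the model in \cite{WLJ}. If commands act instantly, commanding the measured velocity cancels the inner loop, whatever its gains. Real commands arrive late. They are updated every 8 ms in the experiment of \cite{WLJ}, and a dead time of 6 ms is reported for the velocity interface of a UR3e robot in \cite{Mae}. Until a new command arrives, the robot answers a contact with its inner loop alone, and the integral action of this loop can generate energy. Limits imposed by sampling, latency, and actuation have been studied for linear systems with known parameters \cite{CS,Zhao,Ken}. To our knowledge, it has not been determined which teleoperators with closed architecture can be stabilized in contact, or whether the gains must be disclosed for this purpose.

This paper answers both questions for the gravity-compensated rigid model of \cite{WLJ}, with positive PID gains and a known constant command latency $h>0$ for each robot. Contact stability means here that the velocities are bounded and square-integrable whenever the operator and the environment are each passive. It can be achieved exactly when
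\[
k_Ih^2<\pi^2k_D
\]
in every joint. The inertia, the proportional gain, and the communication delay do not enter. If the inequality fails, every deterministic outer loop is defeated by a passive load with arbitrarily little initial energy. If it holds, one controller that depends only on the latencies succeeds for all robots, gains, and bounded communication delays. Thus neither disclosure of the gains nor torque sensing enlarges the class of teleoperators that can be stabilized. The controller also retains synchronization, and it retains manipulability and quasi-reflection in the forms stated in Theorem 3.

We further show that, for any positive latency, no outer loop without torque measurement is passive for all of these gains. Our controller instead uses the passivity of the load as a source of information. The work done against the inner loop is linear in the unknown gains, and its coefficients can be computed from the motion. A large motion therefore yields a hyperplane separating the current guess of the gains from the true gains, and this can happen only finitely often.

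Several ingredients are classical. Feedback cannot act during a dead time, a fact that underlies $\mathcal H_\infty$ control of delay systems \cite{FTZ}. The filter in Sec.~IV solves an instance of Krein's extension problem for positive definite kernels \cite{Krein}. The update law is the relaxation method \cite{MS}, used in the manner of Yakubovich's finitely convergent algorithms \cite{Yak}. Switching at growing thresholds and discarding falsified hypotheses are familiar from \cite{Mar,ST}. The coupling between the robots borrows the idea of an energy tank \cite{Franken}.

\section{Dynamics of Teleoperators with Closed Architecture and Command Latency}

The master ($i=1$) and the slave ($i=2$) obey the model of \cite{WLJ} with the gravitational torques compensated, namely
\begin{align}
&M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=-f_i+\tau_i\label{dyn}\\
&f_i=K_{D,i}\ddot x_i+K_{P,i}\dot x_i+K_{I,i}x_i\label{pid}
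\end{align}
where $x_i=\int_0^t(q_i-q_{c,i})\,ds$. Here $q_i\in R^m$ is the joint position, $q_{c,i}$ is the position command in the inner loop, and $f_i$ is called the servo torque. The gain matrices are diagonal and positive definite. We write $\tau_1=\tau_1^\ast$ and $\tau_2=-\tau_2^\ast$, where $\tau_1^\ast$ is applied by the operator and $\tau_2^\ast$ is applied by the slave to the environment. For $t\le0$ the robots rest at arbitrary positions, with $q_{c,i}=q_i$. The matrices $M_i$ and $C_i$ are smooth and have the usual properties of revolute arms.

\emph{Property 1:} $M_i$ is symmetric, and $\underline m I\le M_i\le\overline m I$ for some positive constants $\underline m$ and $\overline m$.

\emph{Property 2:} $\dot M_i=C_i+C_i^T$.

\emph{Property 3:} $|C_i(q_i,\dot q_i)|\le k_C|\dot q_i|$ for some constant $k_C$.

A \emph{motion} is a pair $(q_1,q_2)$ that is constant for $t\le0$ and has locally square-integrable accelerations. The communication delays $T_1(t)$ and $T_2(t)$ are measurable, nonnegative, and bounded. They are fixed in the following definition but are unknown to the proposed controller.

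\emph{Definition 1:} An \emph{outer loop} with latencies $h_1,h_2>0$ is a map from motions to locally square-integrable velocity commands $\dot q_{c,1},\dot q_{c,2}$. The command $\dot q_{c,i}$ vanishes on $[0,h_i]$, and its restriction to $[0,t+h_i]$ depends only on the motion on $[0,t]$.

This includes nonlinear, time-varying, adaptive, and sampled controllers. It also includes controllers that measure torque, because (\ref{dyn}) and (\ref{pid}) determine the past torques from the past motion and commands. An outer loop is \emph{sensorless} if it measures neither torque nor motor current and is not told the gains. It is then the same map for all gains.

For given locally square-integrable torques, the closed loop is solved in steps of length $\min\{h_1,h_2\}$. On each step the commands are already known, and Properties 1 and 2 with Gronwall's inequality exclude finite escape. Conversely, every motion is produced by the torques computed from (\ref{dyn}).

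Let $H_i=\frac12\dot q_i^TM_i\dot q_i$ and $D_i(t)=\int_0^t|\dot q_i|^2ds$. By Property 2, the work done on robot $i$ is
\begin{equation}
W_i(t)=\int_0^t\tau_i^T\dot q_i\,ds=H_i(t)+\int_0^tf_i^T\dot q_i\,ds.\label{work}
\end{equation}
As is customary \cite{LS,Nuno}, the operator and the environment are passive if $W_1$ and $W_2$ are bounded above.

\emph{Definition 2:} The teleoperator is \emph{contact stable} if $\dot q_1,\dot q_2\in\mathcal L_2\cap\mathcal L_\infty$ along every motion for which $W_1$ and $W_2$ are bounded above. It is \emph{passive} if there is a constant $E_0\ge0$ such that $W_1(t)+W_2(t)\ge-E_0$ for all motions and all $t$.

The condition studied in this paper is
\begin{equation}
h_i^2K_{I,i}<\pi^2K_{D,i},\qquad i=1,2.\label{cond}
\end{equation}

\section{Limits of Outer-Loop Control}

In this section only one joint of one robot $i$ moves. The torques that hold the other joints do no work. Let $k_D,k_P,k_I$ be the gains of this joint, and write $h=h_i$ and $W=W_i$. For a displacement $\phi$ that starts from zero, put
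\[
\mathcal K\phi=k_D\dot\phi+k_P\phi+k_I\int\phi\,ds.
\]
If $\phi$ also ends at zero, integration by parts gives
\begin{equation}
\int\dot\phi\,\mathcal K\phi\,dt=-Q(\phi),\quad Q(\phi)=k_I\|\phi\|^2-k_D\|\dot\phi\|^2\label{Q}
\end{equation}
where $\|\cdot\|$ is the $\mathcal L_2$ norm.

Suppose that the motion is fixed up to time $s$. The command on $[s,s+h]$ is then fixed as well. Let $f^0$ be the servo torque on this window computed with the joint frozen at its position at time $s$. If the joint is instead displaced from that position by $\phi$, its servo torque is
\begin{equation}
f=f^0+\mathcal K\phi\quad\text{on }[s,s+h].\label{blind}
\end{equation}

\emph{Theorem 1:} Suppose that $k_Ih_i^2\ge\pi^2k_D$ in one joint of robot $i$. For every outer loop and every $E>0$, there is a motion with $W_1(t),W_2(t)\le E$ for all $t$ and $\dot q_i\notin\mathcal L_2\cap\mathcal L_\infty$. If the inequality is strict, the motion can be chosen so that $\dot q_i$ is unbounded and $E-W_i(t)$ grows at least exponentially.

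\emph{Proof:} For $\sin(\pi t/h)$ on $[0,h]$, the value of $Q$ is $Q_\ast=(k_Ih^2-\pi^2k_D)/(2h)\ge0$. Choose $b>0$ such that
\begin{equation}
\Big|\int_0^t\dot\phi\,\mathcal K\phi\,ds\Big|+\frac{\overline m}{2}\Big(\frac{2\pi}{h}\Big)^2\le b\label{b}
\end{equation}
whenever $t\le h$, $\phi(0)=0$, and $|\dot\phi|\le2\pi/h$. Choose $\phi_n\in C_c^\infty(0,h)$, $n\ge1$, converging to $\sin(\pi t/h)$ in the Sobolev space $H^1$, with $|\dot\phi_n|\le2\pi/h$ and $Q(\phi_n)\ge Q_\ast-2^{-n}b$.

We construct the motion in stages, and call $E-W(t)$ the reserve. Stage $n$ begins at a time $s$, with the joint at rest and reserve $r_n>0$. Translate $\phi_n$ to $[s,s+h]$, and set
\[
a=\pm\sqrt{r_n/(4b)},\qquad J(t)=\int_s^tf^0\dot\phi_n\,dt'.
\]
By (\ref{work}), (\ref{blind}), and (\ref{b}), the reserve under the displacement $a\phi_n$ differs from $r_n-aJ(t)$ by at most $r_n/4$. There are two cases.

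\emph{Case 1:} $|aJ|\le r_n/2$ on the whole window. Choose the sign of $a$ so that $aJ(s+h)\le0$, and follow $a\phi_n$. The reserve stays at least $r_n/4$. By (\ref{Q}), its final value is at least $r_n[1+Q(\phi_n)/(4b)]$. The quantity $D_i$ increases by $r_n\|\dot\phi_n\|^2/(4b)$.

\emph{Case 2:} Otherwise, let $t^\ast<s+h$ be the first time at which $|aJ|=r_n/2$, and choose the sign so that $aJ(t^\ast)=-r_n/2$. Follow $a\phi_n$ until $t^\ast$, reduce the velocity linearly to zero, and rest until $s+h$. Since $f^0$ is square-integrable, the integral of the absolute servo power during braking tends to zero with the braking time. Make it smaller than $r_n/8$. The reserve then stays at least $r_n/8$, and its final value is at least $9r_n/8$.

Let $r'$ be the reserve at $s+h$. We end the stage with a triangular velocity pulse of height $\sqrt{r'/\overline m}$ and duration at most $h$. Its kinetic energy is at most $r'/2$. By (\ref{blind}) on the next window, its servo work tends to zero with its duration. A short enough pulse therefore keeps the reserve above $r'/4$ and gives $r_{n+1}\ge(1-2^{-n-2})r'$.

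Each stage lasts between $h$ and $2h$. Hence the motion is defined for all time, and $W\le E$. Moreover,
\[
r_{n+1}\ge(1-2^{-n-2})^2\rho_nr_n
\]
with $\rho_n=1+Q_\ast/(4b)$ in Case 1 and $\rho_n=9/8$ in Case 2. If $Q_\ast>0$, the reserve and the pulse heights grow exponentially. If $Q_\ast=0$, we still have $\inf_nr_n>0$. Then either Case 2 occurs infinitely often, so that $r_n\to\infty$ and $\dot q_i$ is unbounded, or Case 1 occurs from some stage on, so that $D_i(\infty)=\infty$. \hfill$\blacksquare$

\emph{Remark 1:} Suppose that the inner loop of a joint with constant inertia has a triple pole at $-\omega_0$. Then $k_I/k_D=\omega_0^2/3$, and (\ref{cond}) reads $\omega_0h<\sqrt3\,\pi$. For $\omega_0=60$ rad/s, the critical latency is about 91 ms. A faster inner loop, which is the usual justification for kinematic control, thus tolerates less latency.

We next show that passivity is unavailable when the gains are unknown, however small the positive latency is.

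\emph{Theorem 2:} Fix the latencies and the gains, and let $k_P$ be the proportional gain of one joint. There is a constant $\bar\kappa$ with the following property. For every $\kappa\ge\bar\kappa$, no sensorless outer loop makes the teleoperator passive both for the given gains and for the gains with $k_P$ replaced by $\kappa$.

\emph{Proof:} Take an integer multiple $L$ of $h$ with $k_IL^2>\pi^2k_D$, and take $\phi\in C_c^\infty(0,L)$ with $Q(\phi)>0$. In this proof, $c$ denotes constants depending only on $\phi,L,h,k_D,k_P$, and $k_I$.

Suppose that an outer loop is passive, with constant $E_0$, for a proportional gain $\kappa\ge1$. Impose the displacement $a\phi$, where $a>0$ and $a^2\ge E_0$. Let $\xi$ be the resulting displacement of the position command of this joint, which is the same for both sets of gains. Put
\[
u=k_D\dot\xi+\kappa\xi+k_I\int_0^t\xi\,ds,\qquad Y=\|u\|_{\mathcal L_2(0,L)}.
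\]
For the gain $\kappa$, the servo work up to any time $s\le L$ is at most $c(\kappa a^2+aY)$.

Fix $s\le L-h$. Replace the motion on $[s,s+h]$ by a displacement $\varphi\in H_0^1(s,s+h)$ from the position at time $s$. This continuation is an $H^1$ limit of motions that agree with the original one up to $s$ and are at rest at $s+h$. They all have the same command on the window. Passivity, (\ref{Q}), and (\ref{blind}) therefore give
\[
-E_0\le c(\kappa a^2+aY)+\int_s^{s+h}f^0\dot\varphi\,dt+k_D\|\dot\varphi\|^2 .
\]
Let a bar denote the mean over the window, and choose $\dot\varphi=-(f^0-\bar f^0)/(2k_D)$. The last two terms then sum to $-\|f^0-\bar f^0\|^2/(4k_D)$. Up to an additive constant, $f^0(t)$ equals $k_Ia\phi(s)(t-s)-u(t)$. Hence
\begin{equation}
\|u-\bar u\|^2_{\mathcal L_2(s,s+h)}\le c(\kappa a^2+aY).\label{osc}
\end{equation}
Apply this for $s=0,h/2,h,\dots,L-h$. On the first window $u=0$. Consecutive windows overlap in an interval of length $h/2$, so (\ref{osc}) also bounds the squared difference of consecutive means, up to a constant factor. It follows that $Y^2\le c(\kappa a^2+aY)$, and thus $Y\le ca\sqrt\kappa$.

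With $p$ the Laplace variable, the transfer function from $u$ to $\xi$ is $p/(k_Dp^2+\kappa p+k_I)$. It is stable and has $\mathcal H_\infty$ norm $1/\kappa$. Therefore $\|\xi\|_{\mathcal L_2(0,L)}\le ca/\sqrt\kappa$. For the original gains, the work along the motion $a\phi$ is
\begin{align*}
W(L)&=-a^2Q(\phi)+a\int_0^L\xi\,(k_D\ddot\phi-k_P\dot\phi+k_I\phi)\,dt\\
&\le-a^2\big[Q(\phi)-c/\sqrt\kappa\big].
\end{align*}
The bracket is positive for all large $\kappa$, independently of the outer loop and of $E_0$. Letting $a\to\infty$ shows that the teleoperator with the original gains is not passive. \hfill$\blacksquare$

\emph{Remark 2:} Condition (\ref{cond}) does not involve the proportional gains. If the given gains satisfy it, so do the modified gains in Theorem 2. Hence no sensorless outer loop is passive for all gains satisfying (\ref{cond}), even when $E_0$ may depend on the gains.

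\section{Kinematic Control for a Given Guess of the Gains}

We now construct, for one joint with latency $h$, a command that turns the inner loop into a strictly passive damper if a guess $\theta=(\theta_D,\theta_P,\theta_I)^T$ is proportional to the true gains. Let $\eta_0=1/(1+h^2/\pi^2)$. For $0<\eta\le\eta_0$, define
\[
\Theta(\eta)=\{\theta\in[\eta,1]^3:\ \theta_D-h^2\theta_I/\pi^2\ge\eta\}.
\]
This set is nonempty, compact, and convex. For $\theta\in\Theta(\eta)$, put
\[
\beta=\frac{h^2\theta_I}{\pi^2},\quad\sigma=\frac{\eta}{h^2(1+h)},\quad g(t)=\theta_P+\theta_I\Delta(t)
\]
where $\Delta(t)$ is the distance from $t$ to the nearest multiple of $2h$. For a signal $v$ that vanishes for $t<0$, define
\begin{align}
(Zv)(t)={}&\theta_Dv(t)+\int_0^hg(s)v(t-s)\,ds\nonumber\\
&+2\beta\sum_{l\ge1}(-1)^le^{-\sigma lh}v(t-lh)\nonumber\\
&+\int_h^\infty e^{-\sigma s}g(s)v(t-s)\,ds.\label{Z}
\end{align}
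Let $\chi$ be the solution, with zero initial conditions, of
\begin{equation}
\theta_D\ddot\chi+\theta_P\dot\chi+\theta_I\chi=Zv.\label{chi}
\end{equation}
Set $Xv=(\ddot\chi,\dot\chi,\chi)^T$ and $Uv=v-\ddot\chi$. Note that $\theta^TXv=Zv$.

\emph{Lemma 1:} The filters defined by $\eta$ and $\theta\in\Theta(\eta)$ have the following properties.
\begin{enumerate}
\item $\int_0^tv\,Zv\,ds\ge(\eta/2)\int_0^tv^2ds$ for all $t$.
\item $X$ has $\mathcal L_2$ and $\mathcal L_\infty$ gains at most $c\eta^{-6}$, where $c$ depends only on $h$.
\item $Uv$ vanishes on $[0,h)$, and its restriction to $[0,t+h]$ depends only on $v$ on $[0,t]$.
\end{enumerate}

\emph{Proof:} We use the classical expansions
\begin{align*}
\tanh\frac{ph}{2}&=1+2\sum_{l\ge1}(-1)^le^{-plh}=\frac4h\sum_{l\ {\rm odd}}\frac{p}{p^2+\omega_l^2}\\
\Delta(t)&=\frac h2-\frac{4h}{\pi^2}\sum_{l\ {\rm odd}}\frac{\cos\omega_lt}{l^2}
\end{align*}
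where $\omega_l=l\pi/h$, $l\ge1$, and ${\rm Re}\,p>0$. With $\hat g$ the Laplace transform of $g$, they give
\begin{align*}
G(p)&:=\beta\tanh(ph/2)+\hat g(p)\\
&=\frac{\theta_P+\theta_Ih/2}{p}+\frac{4h\theta_I}{\pi^2}\sum_{l\ {\rm odd}}\frac{(1-l^{-2})\,p}{p^2+\omega_l^2}.
\end{align*}
Every term has nonnegative real part for ${\rm Re}\,p>0$. The transfer function of $Z$ is
\[
\theta_D-\beta+G(p+\sigma)+\int_0^h(1-e^{-\sigma s})g(s)e^{-ps}ds.
\]
On the imaginary axis the last term has modulus at most $\sigma(1+h)h^2/2=\eta/2$. Since $\theta_D-\beta\ge\eta$, the real part of the sum is at least $\eta/2$. Causality and Parseval's identity prove 1).

The impulse response of $Z$ is a measure of total variation at most $1+2/(\sigma h)+(1+h)(h+1/\sigma)\le c/\eta$. Each root $r$ of $\theta_Dp^2+\theta_Pp+\theta_I$ satisfies ${\rm Re}\,r\le-\eta/2$ and $|r|\le1/\eta$. The impulse responses of $1/(p-r)$ and $p/(p-r)$ thus have total variation at most $3/\eta^2$. Each component of $X$ is the product of $Z$, $1/\theta_D$, and two such factors, which proves 2).

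On $[0,h)$ the impulse response of $Z$ is $\theta_D\delta(t)+\theta_P+\theta_It$, which is also that of $(\theta_Dp^2+\theta_Pp+\theta_I)/p^2$. By (\ref{chi}), the impulse response from $v$ to $\ddot\chi$ equals $\delta(t)$ on $[0,h)$. That of $U$ is therefore supported in $[h,\infty)$, which proves 3). \hfill$\blacksquare$

\emph{Remark 3:} The command $\dot q_c=U\dot q$ respects the latency and gives $x=\chi$. If $\theta$ is proportional to the true gains, the servo torque is a positive multiple of $Z\dot q$. Thus, under (\ref{cond}), knowing the gain ratios suffices to make each robot passive. Without integral action, a constant command is passive for all gains. Each of the two options requested in \cite[Remark~5]{WLJ} therefore removes the obstruction in Theorem 2. We show next that neither is needed for contact stability.

\section{Adaptive Control with Unknown Gains}

Each robot runs a copy of the following controller. We omit its index $i$ when possible and denote the other robot by $j$. The design constants $\alpha$, $\lambda$, and $\gamma$ are arbitrary positive numbers, and a superscript $(k)$ refers to joint $k$.

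We first specify the adaptation of the guess. For $n\ge1$, let
\[
\eta_n=\eta_0/\ln(n+2),\qquad\Theta_n=\Theta(\eta_n)^m\subset R^{3m}.
\]
Let $t_0=0$, and let $t_n$ be the first time at which $\gamma D(t)=(n!)^2$, with $t_n=\infty$ if there is none. Let $v_n$ equal $\dot q$ on $[t_{n-1},t_n)$ and zero elsewhere. The signal $v_n$ is processed, joint by joint and for all later time, by the filters $X_n^{(k)}$ and $U_n^{(k)}$ of Sec.~IV defined by $\eta_n$ and a guess $\theta_n\in\Theta_n$. The first guess is arbitrary.

If $t_n<\infty$, form the vector $\psi_n\in R^{3m}$ with blocks
\begin{equation}
\psi_n^{(k)}=\frac{1}{\|v_n\|^2}\int_{t_{n-1}}^{t_n}v_n^{(k)}\,X_n^{(k)}v_n^{(k)}\,dt.\label{psi}
\end{equation}
By Lemma 1,
\begin{equation}
\theta_n^T\psi_n\ge\eta_n/2,\qquad|\psi_n|\le c\eta_n^{-6}.\label{psib}
\end{equation}
In particular, $\psi_n\ne0$. The next guess is
\begin{equation}
\theta_{n+1}=\Pi_{n+1}\Big(\theta_n-\frac{\theta_n^T\psi_n}{|\psi_n|^2}\,\psi_n\Big)\label{update}
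\end{equation}
where $\Pi_{n+1}$ is the Euclidean projection onto $\Theta_{n+1}$.

The robots are coupled through
\begin{align}
&\dot y=\alpha\,[q-q_j(t-T_j(t))-y]\label{y}\\
&\dot R^{(k)}=\gamma\,\dot q^{(k)}\tanh y^{(k)},\quad\dot N=\gamma\,(|\dot q|^2+|\dot y|^2)\label{RN}\\
&w=\Lambda\tanh y,\quad\Lambda=\frac{\lambda}{N}\,{\rm diag}\Big[\frac{1}{1+e^{-R^{(k)}}}\Big]\label{w}\\
&\ddot z+2\alpha\dot z+\alpha^2z=\alpha^2w(t-h).\label{z}
\end{align}
Here $\tanh$ acts componentwise, $N(0)=1$, the other initial values are zero, and $w=0$ for $t\le0$. The joint velocity command is
\begin{equation}
\dot q_c^{(k)}=\sum_{n\ge1}U_n^{(k)}v_n^{(k)}-\ddot z^{(k)}.\label{cmd}
\end{equation}
Only finitely many terms are nonzero on a bounded time interval. By Lemma 1 and (\ref{z}), this is a sensorless outer loop with latency $h$.

Since $\ddot x=\dot q-\dot q_c$, the servo torque splits as $f=f_a+f_b$, where
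\[
f_a^{(k)}=K^{(k)T}\sum_nX_n^{(k)}v_n^{(k)},\quad f_b=K_D\ddot z+K_P\dot z+K_Iz.
\]
Here $K^{(k)}$ is the vector of the three true gains of joint $k$, and we let $K\in R^{3m}$ stack these vectors. From now on, $c$ denotes constants that depend only on $m$, the latency, the inner gains, and the design constants. Put $S(r)=\ln(1+e^r)$.

\emph{Lemma 2:} For every motion, $f_b$ is bounded, $\dot w\in\mathcal L_2+\mathcal L_1$, and $\|f_b-K_Iw\|\le c$. In addition,
\begin{equation}
\int_0^tf_b^T\dot q\,ds\ge V(t)-c\big(1+\sqrt{D(t)}\big)\label{tank}
\end{equation}
where $V=\frac{\lambda}{\gamma N}\sum_kk_I^{(k)}S(R^{(k)})\ge0$.

\emph{Proof:} We have $|w^{(k)}|\le\lambda/N\le\lambda$, so $z$, $\dot z$, $\ddot z$, and $f_b$ are bounded. Differentiating (\ref{w}) gives $\dot w=\zeta-w\dot N/N$, where
\[
|\zeta|\le(\lambda/N)(\gamma|\dot q|+|\dot y|).
\]
Both $|\zeta|^2$ and $|w|\dot N/N$ are at most $c\dot N/N^2$, and $\int_0^\infty\dot N/N^2dt\le1$. Thus $\dot w$ is the sum of a signal with $\mathcal L_2$ norm at most $c$ and a signal with $\mathcal L_1$ norm at most $c$.

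Since $w(0)=0$, the signal $f_b-K_Iw$ is the convolution of $\dot w$ with the difference between the step response from $w$ to $f_b$ and its final value $K_I$. This difference is bounded and decays exponentially, so Young's inequality gives $\|f_b-K_Iw\|\le c$. Finally, $S\ge0$ and $1/N$ is nonincreasing. Hence
\begin{align*}
\int_0^tw^{(k)}\dot q^{(k)}ds&=\frac\lambda\gamma\int_0^t\frac1N\,\frac{d}{ds}S(R^{(k)})\,ds\\
&\ge\frac\lambda\gamma\Big[\frac{S(R^{(k)}(t))}{N(t)}-\ln2\Big].
\end{align*}
The Cauchy--Schwarz inequality now yields (\ref{tank}). \hfill$\blacksquare$

We consider interactions for which, with some $E\ge1$ unknown to the controller,
\begin{equation}
W_i(t)\le E+\sqrt{ED_i(t)},\qquad t\ge0,\quad i=1,2.\label{inter}
\end{equation}
This covers passive operators and environments, square-integrable torques, and sums of the two.

\emph{Theorem 3:} Suppose that (\ref{cond}) holds, and let both robots use the controller (\ref{psi})--(\ref{cmd}). The following statements hold for all bounded measurable communication delays.
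\begin{enumerate}
\item Along every motion satisfying (\ref{inter}), each guess is updated only finitely often. For every $\varepsilon>0$,
\begin{equation}
D_i(\infty)+\sup_tH_i(t)\le c_\varepsilon E^{1+\varepsilon}\label{gain}
\end{equation}
where $c_\varepsilon$ depends only on $\varepsilon$, $m$, the latencies, the inner gains, and the design constants. The signals $q_1-q_2$, $\dot q_{c,i}$, $f_i$, $y_i$, $R_i$, and $N_i$ are bounded, and $\Lambda_i(t)$ is bounded and uniformly positive definite.
\item If, in addition, $\tau_i^\ast\to\bar\tau_i$ for $i=1,2$, then $\dot q_i\to0$ and
\begin{equation}
K_{I,i}\Lambda_i(t)\tanh(q_1-q_2)\to\bar\tau_i.\label{refl}
\end{equation}
Hence $\bar\tau_1$ equals a diagonal positive definite matrix times $\bar\tau_2$, and $q_1-q_2\to0$ in free motion.
\item For every $q^\ast\in R^m$, there is a torque $\tau_1^\ast\in\mathcal L_2$ under which, with $\tau_2^\ast=0$, both $q_1$ and $q_2$ converge to $q^\ast$.
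\end{enumerate}

\emph{Proof:} We first treat one robot. From (\ref{work}), (\ref{tank}), and (\ref{inter}),
\begin{equation}
H(t)+V(t)+\int_0^tf_a^T\dot q\,ds\le c\big(E+\sqrt{ED(t)}\big).\label{key}
\end{equation}
Let $\theta^\ast$ be $K$ divided by its largest entry. By (\ref{cond}), $\theta^\ast\in\Theta_n$ for all large $n$.

Suppose that $n\ge2$, $t_n<\infty$, and $E\le((n-1)!)^2$, and evaluate (\ref{key}) at $t_n$. Its right side is at most $c\,n!\,(n-1)!$. The response to $v_n$ contributes exactly $\|v_n\|^2K^T\psi_n$ to the integral. By Lemma 1, the responses to $v_1,\dots,v_{n-1}$ contribute in absolute value at most
\[
c\eta_n^{-6}\sqrt{D(t_n)}\sum_{l<n}\|v_l\|\le c\eta_n^{-6}\,n!\,(n-1)!
\]
because $\sum_{l=1}^{n-1}l!\le2(n-1)!$. Also, $\gamma\|v_n\|^2\ge\frac34(n!)^2$. Therefore
\[
\theta^{\ast T}\psi_n\le c\eta_n^{-6}/n.
\]
Since $n\eta_n^7\to\infty$, there is an integer $n_1\ge3$, independent of $E$ and of the motion, such that $\theta^\ast\in\Theta_n$ and $c\eta_n^{-6}/n\le\eta_n/8$ for $n\ge n_1$.

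Let $\nu$ be the least integer with $\nu\ge n_1$ and $((\nu-1)!)^2\ge E$. For $n\ge\nu$ with $t_n<\infty$, we have
\[
\theta^{\ast T}\psi_n\le\eta_n/8,\qquad\theta_n^T\psi_n\ge\eta_n/2.
\]
Thus $\psi_n$ separates the guess from the true gains. The projection in (\ref{update}) does not increase the distance to $\theta^\ast$. Using (\ref{psib}), we obtain
\begin{align*}
&|\theta_n-\theta^\ast|^2-|\theta_{n+1}-\theta^\ast|^2\\
&\qquad\ge\frac{\theta_n^T\psi_n\,(\theta_n^T\psi_n-2\theta^{\ast T}\psi_n)}{|\psi_n|^2}\ge\frac{\eta_n^{14}}{c}.
\end{align*}
Since $|\theta_\nu-\theta^\ast|^2\le3m$, summation gives
\[
n-\nu+1\le c\ln^{14}(n+2)
\]
for every such $n$. Hence there is a first index $\bar n$ with $t_{\bar n}=\infty$. If $n\ge2\nu$, the last inequality bounds $n$ by a constant, and otherwise $\ln(n+2)\le2\ln(\nu+2)$. It follows that $\bar n\le\nu+c\ln^{14}(\nu+2)$, and therefore
\[
\ln\bar n!\le\ln(\nu-2)!+c\ln^{15}(\nu+2).
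\]
Either $\nu=n_1$ or $((\nu-2)!)^2<E$. Moreover, $\ln^{15}(\nu+2)=o(\ln(\nu-2)!)$ as $\nu\to\infty$. Consequently,
\[
\eta_{\bar n}^{-6}(\bar n!)^2\le c_\varepsilon E^{1+\varepsilon}.
\]
Now $\gamma D(\infty)\le(\bar n!)^2$, and by Lemma 1 the integral in (\ref{key}) has absolute value at most $c\eta_{\bar n}^{-6}(\bar n!)^2$ for all $t$. This proves (\ref{gain}) and shows that $V$ is bounded. By Property 1, $\dot q\in\mathcal L_2\cap\mathcal L_\infty$. Only finitely many filters are used, so $f_a\in\mathcal L_2\cap\mathcal L_\infty$, and $f$ and $\dot q_c$ are bounded.

We next consider the two robots together. Put $e_1=q_1-q_2$ and $e_2=-e_1$, and let $\bar T$ bound the delays. The signal $\delta_j(t)=q_j(t)-q_j(t-T_j(t))$ satisfies $|\delta_j(t)|\le\int_{t-\bar T}^t|\dot q_j|ds$, so $\delta_j\in\mathcal L_2$. From (\ref{y}),
\[
\frac{d}{dt}(y_i-e_i)=-\alpha(y_i-e_i)+\alpha\delta_j-\dot e_i.
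\]
Hence $y_i-e_i\in\mathcal L_2$, $y_i-e_i\to0$, and $\dot y_i\in\mathcal L_2$. Thus $N_i$ is bounded. Since $V_i$ is bounded, every $R_i^{(k)}$ is bounded above. Omitting the joint index, we obtain from (\ref{RN})
\[
\frac{\dot R_1+\dot R_2}{\gamma}=\frac{d}{dt}\ln\cosh e_1+\sum_{i=1}^2(\tanh y_i-\tanh e_i)\dot q_i.
\]
The last sum is integrable, so $(R_1+R_2)/\gamma-\ln\cosh e_1$ is bounded. As $R_1$ and $R_2$ are bounded above and $\ln\cosh e_1\ge0$, all of $e_1$, $R_1$, and $R_2$ are bounded. The claims about $y_i$ and $\Lambda_i$ follow, which completes 1).

For the remaining statements, Property 2 gives $\frac{d}{dt}(M\dot q)=C^T\dot q-f+\tau$. Integrating over $[t,t+1]$ yields
\begin{equation}
K_Iw(t)=\int_t^{t+1}\tau\,ds+\rho(t)\label{avg}
\end{equation}
where
\begin{align*}
\rho(t)={}&\int_t^{t+1}\big[C^T\dot q-f_a-(f_b-K_Iw)\big]ds\\
&-\big[M\dot q\big]_t^{t+1}+K_I\int_t^{t+1}[w(t)-w(s)]\,ds.
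\end{align*}
The first integrand is in $\mathcal L_2$ by 1), Property 3, and Lemma 2. The last term has norm at most $c\int_t^{t+1}|\dot w|ds$, and $\dot w\in\mathcal L_2+\mathcal L_1$. Therefore $\rho\in\mathcal L_2$, and $\rho\to0$ if $\dot q\to0$.

If the external torques converge, then $\ddot q_i$ is eventually bounded by (\ref{dyn}). Together with $\dot q_i\in\mathcal L_2$, this gives $\dot q_i\to0$. By (\ref{avg}), $K_{I,1}w_1\to\bar\tau_1$ and $K_{I,2}w_2\to-\bar\tau_2$. Since $y_i-e_i\to0$, we obtain (\ref{refl}). Taking a sequence of times along which $\Lambda_1$ and $\Lambda_2$ converge gives the relation between $\bar\tau_1$ and $\bar\tau_2$. In free motion, (\ref{refl}) gives $q_1-q_2\to0$. This proves 2).

Finally, let the master follow any smooth motion that equals $q^\ast$ after a finite time. Let the slave move freely, and compute $\tau_1^\ast$ from (\ref{dyn}). Then $W_1$ is bounded and $W_2=0$, so 1) applies. By (\ref{avg}), $w_2\in\mathcal L_2$. Since $\Lambda_2$ is uniformly positive definite and $y_2$ is bounded, $y_2\in\mathcal L_2$. It follows in turn that $e_1$, $y_1$, $w_1$, and $f_1$ are square-integrable. Once the master has stopped, $\tau_1^\ast=f_1$, and hence $\tau_1^\ast\in\mathcal L_2$. From $e_1,\dot e_1\in\mathcal L_2$ we obtain $q_2\to q^\ast$, which proves 3). \hfill$\blacksquare$

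Theorems 1 and 3 combine into the characterization announced in the introduction.

\emph{Theorem 4:} For the teleoperator (\ref{dyn}), (\ref{pid}) with constant latencies $h_1,h_2>0$ and any bounded measurable communication delays, the following statements are equivalent.
\begin{enumerate}
\item Some outer loop, possibly using torque measurement and complete knowledge of the system, makes the teleoperator contact stable.
\item $h_i^2K_{I,i}<\pi^2K_{D,i}$ for $i=1,2$.
\item The sensorless outer loop (\ref{psi})--(\ref{cmd}), which knows only the latencies, makes the teleoperator contact stable and has all the properties in Theorem 3.
\end{enumerate}

\emph{Proof:} Theorem 1 shows that 1) implies 2), Theorem 3 shows that 2) implies 3), and 3) contains 1). \hfill$\blacksquare$

\emph{Remark 4:} Theorems 2 and 4 separate two requirements that coincide in the linear theory \cite{CH}. Over the family of gains satisfying (\ref{cond}), sensorless contact stability is achievable and sensorless passivity is not. A load may extract energy from the robot, but (\ref{gain}) limits the resulting kinetic energy to nearly the first power of the energy that the load brings. The proof does not require the guess to converge to the true gains.

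\emph{Remark 5:} By Theorem 3, square-integrable torques produce square-integrable velocities and can produce any permanent displacement. The infinite gain from torque to position is thus due to one integration, which is the property that \cite{WangM} calls infinite manipulability with degree one. Here the slightly superlinear bound (\ref{gain}) replaces a finite gain from torque to velocity. The quasi-reflection matrix is a limit point of $K_{I,1}\Lambda_1\Lambda_2^{-1}K_{I,2}^{-1}$. Unlike the matrix $K_{I,1}K_{I,2}^{-1}$ in \cite[Theorem~1]{WLJ}, it depends on the past motion. The two are close as long as $R_i$ and $N_i-1$ are small.

\emph{Remark 6:} Dissipative joint friction, and uncompensated gravity with a bounded potential, can be counted as part of $\tau_i$. Statement 1) of Theorem 3 then remains valid, while the necessity of (\ref{cond}) is proved only for the frictionless model. Theorem 3 does not cover an operator who supplies power indefinitely. The coupling draws on a finite energy budget, its gain contains a factor $1/N$ that decreases with accumulated motion, and such an operator may trigger further updates. The constant $\gamma$ sets the rate of these effects. The constant $c_\varepsilon$ obtained from the proof is very large, and no claim is made about practical transients.

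\section{Conclusion}

For rigid, frictionless, gravity-compensated robots with positive inner PID gains and known constant command latencies, contact-stable teleoperation is possible exactly when $k_Ih^2<\pi^2k_D$ in every joint. One controller without torque measurement attains this whole region, for unknown gains, unknown dynamics, and arbitrary bounded communication delay. No such controller can be passive throughout the region. The proposed one obtains stability by using the bounded energy of the load to discard wrong guesses of the gains. It remains open whether the same region can be attained with noisy measurements and persistently active operators.

\end{document}
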